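# Lyapunov Exponents for SDEs and Approximations: Irreducible Vector Fields and Degenerate Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linearized flow of SDEs with analytic drift and additive, possibly degenerate, noise, assuming that Lie brackets with the noise produce every constant vector field. For dissipative drifts in dimension at least two, Hörmander's condition is shown to hold for the projective process if and only if the drift is not affine and its Jacobian matrices have no common proper invariant subspace. It then holds for the whole normalized Jacobian, on the special linear or the symplectic group. The proof uses Cartan's classification of irreducible Lie algebras of infinite type, and it also covers Langevin equations with confining, indecomposable, non-quadratic potentials. Under ergodicity and integrability conditions the Lyapunov exponents are then distinct. They are the limits of the exponents of consistent numerical methods which satisfy uniform growth and moment bounds.

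We also prove a power-law lower bound on the top exponent for weakly damped, ergodic perturbations of scale-invariant polynomial systems with no linear first integral. As a result the top exponent is positive, at small viscosity, for Galerkin truncations of the Navier–Stokes equations to any cube of wave numbers $|k|_\infty\le N$, $N\ge2$, in two and three dimensions, with noise on a few specified modes. It is positive at high temperature for the Langevin equation with any polynomial potential whose leading form is positive and of degree at least four.

**Key Words:** Lyapunov Exponents, Projective Process, Hypoelliptic and Degenerate Diffusions, Geometric Ergodicity, Langevin Equation, Galerkin Navier–Stokes Equations, Time-Discretization.

## 1 Introduction

The main objective of this paper is to pass from the ergodic theory of one trajectory of an SDE to that of its linearization. Mattingly, Stuart and Higham [19] proved geometric ergodicity for Langevin, dissipative and gradient systems with degenerate noise, and found discretizations which retain it. Their results leave open whether nearby trajectories driven by the same noise separate, and whether a simulation reports the rates of separation correctly. For the Langevin and Lorenz equations their bracket calculations yield more than they use, namely all the *constant* vector fields. We show that this fact gives control of the linearized flow.

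The standard hypothesis in this subject is Hörmander's condition for the *projective process*, which consists of the solution and a tangent direction; see [2, 4, 5]. It has been verified model by model. Bedrossian, Blumenthal and Punshon-Smith [5] considered quadratic systems which conserve energy and volume, perturbed by damping and noise variance of size $\epsilon$. They proved that a uniform version of the hypothesis implies $\lambda_1/\epsilon\to\infty$ for the top exponent, and checked it for the Lorenz 96 model; see also [6]. Bedrossian and Punshon-Smith [7] checked it for two-dimensional Galerkin Navier–Stokes systems with $N\ge392$, using computer algebra. We know of no corresponding result in three dimensions.

Section 2 replaces such calculations by a question of linear algebra. Suppose that the drift is analytic and that brackets produce all constant fields. If the Jacobians of the drift have no common complex invariant subspace, and a mild nonlinearity condition holds, then the solution and its whole normalized Jacobian satisfy Hörmander's condition (Theorem 2.3). The reason is that higher derivatives of a vector field are symmetric tensors. By a theorem of Cartan, this symmetry leaves only four possibilities for the Lie algebra which the Jacobians generate. For ergodic equations with integrable Jacobian we deduce that the Lyapunov exponents are distinct. Given a Lyapunov function, the projective process is also geometrically ergodic (Theorem 2.6).

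Section 3 concerns the sign of $\lambda_1$. For the class of weakly damped scale-invariant systems in Assumption 3.1 we prove that $\lambda_1\ge c\epsilon^{1-\delta}$ for some $\delta>0$. Two ingredients come from [5]: an identity for the Fisher information, related to the entropy formulae of [2], and the shear produced by scale invariance. The new step is to apply both to *covectors*. The shear drives covectors towards an explicit algebraic hypersurface, and the constant vector fields suffice to show that concentration there costs Fisher information. This argument needs no bracket condition on the projective process. The exponent $\delta$ is small and presumably not optimal; compare the sharp results for planar Hamiltonian systems in [3].

Sections 4, 5 and 6 apply the theory to the three classes of problems in [19]. Section 5 includes the necessary and sufficient condition for dissipative drifts. It also treats the Galerkin Navier–Stokes systems, whose ergodicity under degenerate noise goes back to [10, 23]. Our constants depend on the truncation, and we make no claim about the limit $N\to\infty$.

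Section 7 proves convergence of the Lyapunov exponents of time discretizations, in particular of split-step backward Euler methods. Grorud and Talay [14] obtained rates of convergence for such approximations, under hypotheses which exclude the locally Lipschitz and degenerate problems considered here.

## 2 Hypoellipticity of the Linearized Flow

Let $d\ge2$ and consider

$$dx=Y(x)dt+\Sigma dW,\qquad \frac{dJ}{dt}=DY(x)J,\qquad J(0)=I. \tag{2.1}$$

Here $x\in\mathbb R^d$, $W$ is a standard Brownian motion in $\mathbb R^m$, and $\Sigma$ is a constant matrix with columns $X_1,\dots,X_m$. Solutions are assumed to exist for all time. We write $\hat J=(\det J)^{-1/d}J$. The projective process is $(x(t),[J(t)v])\in\mathbb R^d\times\mathbb{RP}^{d-1}$, where $v\neq0$.

Set $[Z,Z']=DZ'\,Z-DZ\,Z'$. Let $\mathcal L$ be the Lie algebra generated by $Y,X_1,\dots,X_m$, and let $\mathcal L_0$ be the ideal in $\mathcal L$ generated by the $X_i$. A diffusion on a manifold satisfies *Hörmander's condition* if the corresponding ideal spans the tangent space at every point. It then has a transition density which is jointly smooth in the initial and final points [16, 17].

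**Assumption 2.1** *The vector field $Y$ is real analytic, and $\mathcal L_0$ contains every constant vector field.*

We call $Y$ *irreducible over* $\mathbb R$ (resp. $\mathbb C$) if no proper non-zero subspace of $\mathbb R^d$ (resp. $\mathbb C^d$) is invariant under all the matrices $DY(x)$, $x\in\mathbb R^d$. Over $\mathbb R$ this says that no linear change of variables exhibits a smaller closed system of equations.

**Condition 2.2** *The vector field $Y$ satisfies:*

*(i) $Y$ is irreducible over $\mathbb C$;*

*(ii) either $Y$ is not a polynomial of degree at most two, or its quadratic part $Q$ is non-zero and $\langle Q(x),x\rangle\equiv0$.*

**Theorem 2.3** *Let Assumption 2.1 and Condition 2.2 hold. There is a group $G$, equal to $SL(d,\mathbb R)$ or to the symplectic group of a constant symplectic form on $\mathbb R^d$, such that $\hat J(t)\in G$ and the process $(x,\hat J)$ satisfies Hörmander's condition on $\mathbb R^d\times G$. In particular the projective process satisfies Hörmander's condition.*

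We use the following result of Cartan [9] and Kobayashi and Nagano [18], as stated in [11, Theorem 1.1(1)]. The cubic vector fields in it form the second prolongation of $\mathfrak h$.

**Theorem 2.4** *Let $\mathfrak h$ be a complex Lie algebra of matrices acting irreducibly on $\mathbb C^d$. Suppose that some non-zero homogeneous cubic vector field has Jacobian in $\mathfrak h$ at every point. Then $\mathfrak h$ is $\mathfrak{sl}(d,\mathbb C)$, or the Lie algebra $\mathfrak{sp}(\omega)$ of a symplectic form $\omega$, or the sum of one of these with the scalar matrices.*

**Proof (Theorem 2.3)** Let $\mathfrak h$ be the real Lie algebra generated by the matrices $DY(x)$, and put $\mathfrak s=[\mathfrak h,\mathfrak h]$. Let $\mathcal H$ be the space of smooth vector fields with Jacobian in $\mathfrak h$ at every point. Writing $\partial_Z$ for differentiation along $Z$, we have

$$D[Z,Z']=\partial_Z(DZ')-\partial_{Z'}(DZ)+DZ'\,DZ-DZ\,DZ'. \tag{2.2}$$

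Thus $\mathcal H$ is a Lie algebra, and it contains $\mathcal L$.

STEP 1: *$\mathcal H$ contains a non-zero homogeneous cubic field.* If $D^3Y(y)\ne0$ for some $y$, take $x\mapsto D^3Y(y)(x,x,x)$. Its Jacobian is a second derivative of $DY$, and so lies in $\mathfrak h$.

Otherwise $Y$ is quadratic, with $Q\ne0$ and $\langle Q(x),x\rangle\equiv0$. Define a commutative bilinear product on $\mathbb R^d$ by $x^2=Q(x)$. Multiplication by $v$ has matrix $\frac12(DY(v)-DY(0))\in\mathfrak h$. Hence $\mathcal H$ contains $Q$, the linear field $x\mapsto vx$, and their bracket

$$Q_v(x)=2x(vx)-vx^2 .$$

It therefore contains the cubic field $[Q,Q_v]$. Since $DQ_v(x)w=2w(vx)+2x(vw)-2v(xw)$, we find

$$[Q,Q_v](v)=2v^2v^2-2v(vv^2).$$

Suppose that this vanishes for all $v$. By Albert's theorem [1], a commutative algebra in characteristic zero satisfying $v^2v^2=v(vv^2)$ is power-associative. So each $v$ generates a finite-dimensional associative algebra. This algebra has no non-zero idempotent, because $e^2=e$ gives $|e|^2=\langle Q(e),e\rangle=0$. It is therefore nilpotent.

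It follows that $z(t)=\sum_{j\ge1}t^{j-1}v^j$ is a polynomial solution of $\dot z=z^2$. Its norm is constant, so $z$ is constant and $v^2=0$. As $v$ was arbitrary, this contradicts $Q\ne0$.

STEP 2: *identification of $G$.* By Theorem 2.4, the complexification of $\mathfrak s$ is $\mathfrak{sl}(d,\mathbb C)$ or $\mathfrak{sp}(\omega)$, and $\mathfrak h\subset\mathfrak s\oplus\mathbb RI$. In the first case $\mathfrak s=\mathfrak{sl}(d,\mathbb R)$. In the second, $\bar\omega$ is also invariant under $\mathfrak s$, and so is proportional to $\omega$ by Schur's lemma. We may then take $\omega$ real, and $\mathfrak s$ is its real symplectic algebra by dimension.

Let $G$ be the corresponding group, and write $M_0$ for the traceless part of a matrix $M$. Then $d\hat J/dt=DY(x)_0\hat J$ with $DY(x)_0\in\mathfrak s$, so $\hat J\in G$.

STEP 3: *the brackets.* A reduction of this kind is used for quadratic systems in [5, Section 4]. Fix $y$ and let

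$$\mathfrak g=\{DZ(y):Z\in\mathcal L_0,\ Z(y)=0\}.$$

By (2.2), $\mathfrak g$ is a Lie algebra. The field $Y-Y(y)$ belongs to $\mathcal L$ and vanishes at $y$, so (2.2) also gives $[DY(y),\mathfrak g]\subset\mathfrak g$.

Bracketing with a constant field is differentiation. Hence $\partial^\alpha Y-\partial^\alpha Y(y)\in\mathcal L_0$, and $\partial^\alpha DY(y)\in\mathfrak g$, whenever $|\alpha|\ge1$. By analyticity $DY(x)-DY(y)\in\mathfrak g$ for all $x$. Thus $\mathfrak h\subset\mathfrak g+\mathbb R\,DY(y)$, and so $\mathfrak s\subset\mathfrak g$.

By (2.2), the map sending $Z\in\mathcal H$ to the field $(Z(x),DZ(x)_0\,g)$ on $\mathbb R^d\times G$ preserves brackets. It sends $Y$ and the $X_i$ to the fields which drive $(x,\hat J)$. At $(y,g)$, the image of $\mathcal L_0$ contains $(v,0)$ for all $v\in\mathbb R^d$ and $(0,Mg)$ for all $M\in\mathfrak s$. These vectors span the tangent space. The last assertion follows because $G$ acts transitively on $\mathbb{RP}^{d-1}$. □

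We now add ergodicity of $x(t)$ itself, which is what the theorems of [19] provide.

**Assumption 2.5** *There is a probability measure $\pi$, with $\pi(|DY|)<\infty$, to which the law of $x(t)$ converges in total variation for every initial point.*

The multiplicative ergodic theorem then defines the Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$, and their sum is $\pi(\operatorname{div}Y)$. For a subspace $E$ let $\det(J|E)$ be the factor by which $J$ multiplies volume in $E$. The next result is proved in the Appendix.

**Theorem 2.6** *Let Assumptions 2.1 and 2.5 and Condition 2.2 hold.*

*(i) The exponents are distinct: $\lambda_1>\lambda_2>\dots>\lambda_d$.*

*(ii) For every initial point and every subspace $E$ of dimension $k$, almost surely*

$$\lim_{t\to\infty}t^{-1}\log\det(J(t)|E)=\lambda_1+\dots+\lambda_k .$$

*(iii) Suppose that $V\ge1$ is smooth, tends to infinity at infinity, and satisfies $\mathcal AV\le C-cV$, where $c>0$ and $\mathcal A$ is the generator of $x(t)$. Then the projective process $z(t)$ has a unique invariant measure $\hat\pi$. There are $C',c'>0$ such that, for all measurable $g$ with $|g(x,\cdot)|\le V(x)$,*

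$$|\mathbb Eg(z(t))-\hat\pi(g)|\le C'V(x(0))e^{-c't}.$$

## 3 A Lower Bound on the Top Exponent

In this section we study the family

$$dx=Y_\epsilon(x)dt+\sqrt\epsilon\,\Sigma dW,\qquad Y_\epsilon=B+\epsilon^{\zeta}R_\epsilon,\qquad 0<\epsilon\le1, \tag{3.1}$$

where $\zeta\in(0,1]$ is fixed. Constants $c,C>0$ are independent of $\epsilon$.

**Assumption 3.1** *The family (3.1) satisfies:*

*(i) $B$ is a polynomial vector field, and $[S,B]=B$ for some linear vector field $S$;*

*(ii) the vectors $B(x)$, $x\in\mathbb R^d$, span $\mathbb R^d$;*

*(iii) the Lie algebra generated by $B,X_1,\dots,X_m$ contains every constant vector field;*

*(iv) the $R_\epsilon$ are polynomials with bounded degree and coefficients, and $|\operatorname{div}Y_\epsilon|\le C\epsilon$;*

*(v) Assumptions 2.1 and 2.5 hold for each $\epsilon$, and each moment of the invariant measure $\pi_\epsilon$ is bounded uniformly in $\epsilon$.*

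Part (i) expresses scale invariance; for a homogeneous quadratic field one takes $S(x)=x$. Part (ii) says that $\dot x=B(x)$ has no non-zero linear first integral.

**Theorem 3.2** *Let Assumption 3.1 hold. There are $c,\delta>0$ such that the top exponent of (3.1) satisfies $\lambda_1\ge c\,\epsilon^{1-\delta}$ for all sufficiently small $\epsilon$.*

**Proof** A vector field $Z$ transports covectors by $\dot\eta=-DZ(x)^T\eta$. The pair $(x,\theta)$, with $\theta=\eta/|\eta|\in\mathbb S^{d-1}$, then follows the field

$$\tilde Z=\big(Z,\,-DZ^T\theta-r_Z\theta\big),\qquad r_Z(x,\theta)=-\langle DZ(x)\theta,\theta\rangle .$$

Here $r_Z$ is the growth rate of $|\eta|$. The map $Z\mapsto\tilde Z$ preserves brackets, and a constant field lifts to differentiation in $x$ with $\theta$ fixed. Define

$$a=\langle\theta,B(x)\rangle,\qquad b=\langle\theta,S(x)\rangle,\qquad \bar\epsilon=\epsilon^\zeta,\qquad K=\max\{1,\,-2d\lambda_d/\epsilon\}.$$

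Lemmas 3.3 and 3.4 below provide a probability measure $\mu$ on $\mathbb R^d\times\mathbb S^{d-1}$, with marginal $\pi_\epsilon$, such that

$$|\mu(\tilde B\phi)|\le C\bar\epsilon\,\mu\big((1+|x|)^C(|\nabla\phi|+|\nabla^2\phi|)\big), \tag{3.2}$$

$$\mu(|a|\le\kappa)\le CK^{1/2}\kappa^{\vartheta}\qquad\text{for }\bar\epsilon^{1/2}\le\kappa\le1. \tag{3.3}$$

Here $\vartheta\in(0,1]$ is fixed. The test functions $\phi$ are smooth, and they and their first two derivatives grow at most polynomially.

Along the flow of $B$ we have $\frac d{dt}\langle\eta,B\rangle=0$ and $\frac d{dt}\langle\eta,S\rangle=-\langle\eta,[S,B]\rangle=-\langle\eta,B\rangle$. Hence

$$\tilde Ba=-r_Ba,\qquad \tilde Bb=-a-r_Bb .$$

So $b/a$ decreases at unit speed, and an almost invariant measure must concentrate near $a=0$. To quantify this, put

$$\kappa=\bar\epsilon^{1/5},\qquad s=\frac{ab}{a^2+\kappa^2},\qquad w=\frac{\kappa^2}{a^2+\kappa^2}.$$

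Direct calculation gives $\tilde Bs=-(1-w)-2r_Bsw$. The first two derivatives of $\arctan s$ are bounded by $C\kappa^{-4}(1+|x|)^C$. Applying (3.2) to this function, and using $2|s|\le1+s^2$, we obtain

$$\mu\Big(\frac{1-w}{1+s^2}\Big)\le\mu(|r_B|w)+C\bar\epsilon\kappa^{-4}\le C\mu(w^2)^{1/2}+C\kappa .$$

Now $w\le\kappa$ where $|a|\ge\kappa^{1/2}$, and $w\le1$ everywhere. So (3.3) gives $\mu(w^2)\le CK^{1/2}\kappa^{\vartheta/2}$. Since also $|s|\le|b/a|$,

$$\mu\Big((1-w)\frac{a^2}{a^2+b^2}\,\mathbf 1_{a\ne0}\Big)\le CK^{1/4}\,\bar\epsilon^{\,\vartheta/20}. \tag{3.4}$$

Suppose that $K\le\bar\epsilon^{-\vartheta^2/80}$, and let $\kappa'=\bar\epsilon^{\,\vartheta/80}\ge\kappa$. By (3.3), $\mu(|a|\le\kappa')\le C\bar\epsilon^{\,\vartheta^2/160}$. For small $\epsilon$ and a large fixed $C$, the set where $|a|>\kappa'$ and $|x|\le C$ thus has measure at least $\frac12$. On this set $w\le\frac12$ and $a^2/(a^2+b^2)\ge c\kappa'^2$. Then (3.4) gives

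$$c\,\bar\epsilon^{\,\vartheta/40}\le C\,\bar\epsilon^{\,\vartheta/20-\vartheta^2/320},$$

which is false for small $\epsilon$.

Therefore $-\lambda_d\ge\epsilon^{1-\delta}/(2d)$ for small $\epsilon$, with $\delta=\zeta\vartheta^2/80$. Finally

$$(d-1)\lambda_1+\lambda_d\ge\sum_i\lambda_i=\pi_\epsilon(\operatorname{div}Y_\epsilon)\ge-C\epsilon,$$

and the result follows. □

It remains to prove the two lemmas. The first is a covector form of the Fisher information identity of [5], arranged so that $\mu$ need not have a density.

**Lemma 3.3** *Under Assumption 3.1 there is a probability measure $\mu$, with marginal $\pi_\epsilon$, which satisfies (3.2) and, for the same test functions,*

$$|\mu(X_i\phi)|\le K^{1/2}\mu(\phi^2)^{1/2},\qquad i=1,\dots,m. \tag{3.5}$$

**Proof** Let $\Omega_j$ be a basis of the rotation fields on $\mathbb S^{d-1}$. For $\tau>0$ consider $L=\tilde Y_\epsilon+\frac12\sum_jZ_j^2$, where the $Z_j$ are the fields $\sqrt\epsilon X_i$ and $\sqrt\tau\,\Omega_j$. This diffusion satisfies Hörmander's condition. As the sphere is compact, it has an invariant measure $\mu_\tau$ with marginal $\pi_\epsilon$, and $\mu_\tau$ has a smooth density $f$.

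The $Z_j$ are divergence free. On the sphere, the field $M\theta-\langle M\theta,\theta\rangle\theta$ has divergence $\operatorname{tr}M-d\langle M\theta,\theta\rangle$. Hence $\operatorname{div}\tilde Y_\epsilon=-d\,r$, where $r=r_{Y_\epsilon}$.

Take $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$. Let $\Psi$ vanish near zero and satisfy $\Psi''(u)=\chi(u)/u$. Put $\Gamma(u)=u\Psi'(u)-\Psi(u)=\int_0^u\chi$. From $L^*f=0$ we get

$$L^*\Psi(f)=\tfrac12\Psi''(f)\sum_j|Z_jf|^2-d\,r\,\Gamma(f).$$

Integrate against a smooth cut-off in $x$ of radius $R$. The left side tends to zero as $R\to\infty$, because $\Psi(f)$ is bounded by a multiple of $f$ and $\pi_\epsilon$ has all moments. Then let $\chi$ increase to $1$, noting that $0\le\Gamma(f)\le f$. This yields

$$\frac\epsilon2\sum_i\int_{f>0}\frac{|X_if|^2}{f}\le d\,\mu_\tau(r).$$

Since $X_if=0$ where $f=0$, integration by parts and the Cauchy–Schwarz inequality give

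$$|\mu_\tau(X_i\phi)|^2\le\frac{2d}\epsilon\,\mu_\tau(r)\,\mu_\tau(\phi^2).$$

Let $\mu$ be a weak limit point of $\mu_\tau$ as $\tau\to0$. The marginal is fixed, so the last inequality passes to the limit. The transition probabilities converge weakly, uniformly on compact sets, so $\mu$ is invariant for the process with generator $\tilde Y_\epsilon+\frac\epsilon2\sum_iX_i^2$. This implies (3.2). It also gives

$$\mu(r)=t^{-1}\mathbb E^\mu\log|J(t)^{-T}\theta|\le t^{-1}\mathbb E^{\pi_\epsilon}\log|J(t)^{-1}|.$$

The right side tends to $-\lambda_d$ as $t\to\infty$, which proves (3.5). □

The second lemma uses an iteration over brackets, in the spirit of [21].

**Lemma 3.4** *The measure $\mu$ of Lemma 3.3 satisfies (3.3), with $\vartheta$ independent of $\epsilon$.*

**Proof** Let $g$ be a fixed polynomial in $(x,\theta)$, let $Z$ be one of $\tilde B,X_1,\dots,X_m$, and let $\bar\epsilon^{1/2}\le\kappa\le1$. For $\phi=\kappa\arctan(g/\kappa)\,Zg$ we have

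$$Z\phi=\frac{(Zg)^2}{1+g^2/\kappa^2}+\kappa\arctan(g/\kappa)\,Z^2g .$$

If $Z=X_i$, then $|\mu(Z\phi)|\le CK^{1/2}\kappa$ by (3.5). If $Z=\tilde B$, then $|\mu(Z\phi)|\le C\bar\epsilon/\kappa\le C\kappa$ by (3.2). In both cases $\mu\big((Zg)^2\mathbf 1_{|g|\le\kappa}\big)\le CK^{1/2}\kappa$, and so

$$\mu\big(|g|\le\kappa,\ |Zg|>\kappa^{1/3}\big)\le CK^{1/2}\kappa^{1/3}. \tag{3.6}$$

Call a composition of the operators $\tilde B,X_i$ a *word*, and let $p$ be the degree of $B$. By Assumption 3.1(iii) there is an $n$ such that every $\partial_x^\alpha$ with $|\alpha|\le p$ is a linear combination of words of length at most $n$. Put $\vartheta=3^{-n}$. Apply (3.6) along each such word $\mathcal W$, with thresholds $\kappa,\kappa^{1/3},\kappa^{1/9},\dots$. Summing over the finitely many words gives

$$\mu\Big(|a|\le\kappa,\ \max_{\mathcal W}|\mathcal Wa|>\kappa^\vartheta\Big)\le CK^{1/2}\kappa^\vartheta .$$

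By Assumption 3.1(ii), $a(\cdot,\theta)$ is a non-zero polynomial for every $\theta$. Compactness of the sphere gives $\sum_{|\alpha|\le p}|\partial_x^\alpha a(0,\theta)|\ge c$. Taylor expansion about $x$ then gives $\max_{\mathcal W}|\mathcal Wa(x,\theta)|\ge c(1+|x|)^{-p}$. By the moment bounds, the set where this maximum is at most $\kappa^\vartheta$ has measure at most $C\kappa^\vartheta$. □

## 4 The Langevin Equation

For $q,p\in\mathbb R^n$, $\gamma>0$ and an invertible matrix $\sigma$, consider

$$dq=p\,dt,\qquad dp=-\gamma p\,dt-\nabla F(q)dt+\sigma dW. \tag{4.1}$$

If $\rho_i$ is a column of $\sigma$, then $X_i=(0,\rho_i)$ and $[X_i,Y]=(\rho_i,-\gamma\rho_i)$. So Assumption 2.1 holds whenever $F$ is analytic.

We call $F$ *indecomposable* if there is no non-trivial orthogonal splitting $q=(q_1,q_2)$ with $F=F_1(q_1)+F_2(q_2)$. We call it *non-quadratic* if it is not a polynomial of degree at most two. By [19, Theorem 3.2], equation (4.1) is geometrically ergodic, with all moments finite, if $F\ge0$ and, for some $\alpha>0$ and $\beta\in(0,1)$,

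$$\tfrac12\langle\nabla F(q),q\rangle\ge\beta F(q)+\gamma^2\frac{\beta(2-\beta)}{8(1-\beta)}|q|^2-\alpha . \tag{4.2}$$

**Theorem 4.1** *Let $F\ge0$ be analytic, indecomposable and non-quadratic. Then Theorem 2.3 applies to (4.1), with $G$ the standard symplectic group. If also (4.2) holds and $D^2F$ grows at most polynomially, then all conclusions of Theorem 2.6 hold, with the Lyapunov functions of [19, Section 3].*

**Proof** Write $H=D^2F(q)$, and let $\mathfrak A$ be the unital associative algebra generated by the matrices

$$DY=\begin{pmatrix}0&I\\-H&-\gamma I\end{pmatrix}.$$

We have $(DY)^2+\gamma DY=-\operatorname{diag}(H,H)$. By Lemma 4.2 below, $\mathfrak A$ contains $\operatorname{diag}(M,M)$ for every $n\times n$ matrix $M$.

As $H$ is not constant, some difference of two Jacobians is non-zero, and it has only a lower left block. Multiplying on both sides by matrices $\operatorname{diag}(M,M)$, and adding, we obtain every matrix with only a lower left block. So $\mathfrak A$ contains

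$$\begin{pmatrix}0&0\\I&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&I\\0&-\gamma I\end{pmatrix}.$$

With the matrices $\operatorname{diag}(M,M)$ these generate all $2n\times2n$ matrices. This proves Condition 2.2(i).

Since $F\ge0$, it is not a cubic polynomial, and Condition 2.2(ii) holds. The matrices $DY+\frac\gamma2I$ lie in the standard symplectic algebra, which identifies $G$. Assumption 2.5 and the Lyapunov functions come from [19, Theorem 3.2 and Lemma 3.3]. □

**Lemma 4.2** *If $F$ is smooth, indecomposable and non-quadratic, then its Hessians and the identity generate the algebra of all real $n\times n$ matrices.*

**Proof** The Hessians are symmetric, so a common invariant subspace would split $F$. Hence they act irreducibly, and their commutant is a division algebra closed under transposition. By the density theorem it suffices to show that the commutant consists of scalars.

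Its symmetric elements are scalars, since their eigenspaces are invariant. Suppose that it contains a skew matrix $\Omega\ne0$, necessarily invertible. Then $T=D^3F(q)$ satisfies $T(\Omega u,v,w)=-T(u,\Omega v,w)$. Moving $\Omega$ round the three arguments gives $T(\Omega u,v,w)=-T(\Omega u,v,w)$. Thus $D^3F\equiv0$, a contradiction. □

The next result holds for every friction coefficient and in every dimension. It includes the double well $F(q)=\frac14(|q|^2-1)^2$ used in [19].

**Theorem 4.3** *Let $F$ be a polynomial of degree $2l\ge4$ whose leading homogeneous part $F_0$ is positive away from the origin. Fix $\gamma>0$ and let $\sigma=\sigma_0I$. There are $c,\delta>0$ such that $\lambda_1\ge c\,\sigma_0^{\delta}$ for all sufficiently large $\sigma_0$.*

**Proof** Let $\sigma_0\ge1$ and $\epsilon=\sigma_0^{-(l-1)/l}$. Measure $q$, $p$ and $t$ in units of $\sigma_0^{1/l}$, $\sigma_0$ and $\epsilon$ respectively. Then (4.1) becomes

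$$dq=p\,dt,\qquad dp=-\epsilon\gamma p\,dt-\nabla F_\epsilon(q)dt+\sqrt\epsilon\,dW,\qquad F_\epsilon(q)=\sigma_0^{-2}F(\sigma_0^{1/l}q).$$

The coefficients of $F_\epsilon-F_0$ are $O(\epsilon^{\zeta})$, with $\zeta=1/(l-1)$. Take

$$B=(p,-\nabla F_0(q)),\qquad S=\frac1{l-1}(q,lp).$$

Euler's identity gives $[S,B]=B$. The values of $B$ span $\mathbb R^{2n}$, because $F_0$ is not constant in any direction. The fields $X_i$ and $[X_i,B]$ are constant and span $\mathbb R^{2n}$, and the divergence of the drift is $-n\gamma\epsilon$.

After a constant is added, $F$ is non-negative and satisfies (4.2), so the equation is ergodic. The invariant density of the rescaled equation is proportional to $\exp\{-\gamma|p|^2-2\gamma F_\epsilon(q)\}$, and its moments are bounded uniformly in $\epsilon$. Thus Assumption 3.1 holds. Theorem 3.2 bounds the rescaled exponent below by $c\epsilon^{1-\delta'}$, and hence the original exponent by $c\epsilon^{-\delta'}$. □

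## 5 Dissipative Problems

We now consider (2.1) under the dissipativity condition of [19, Section 4]: for some $\alpha,\beta>0$,

$$\langle Y(x),x\rangle\le\alpha-\beta|x|^2 . \tag{5.1}$$

For these problems the criterion of section 2 is also necessary, and only real subspaces need be checked.

**Theorem 5.1** *Let Assumption 2.1 and (5.1) hold. The following are equivalent:*

*(i) the projective process satisfies Hörmander's condition;*

*(ii) $Y$ is irreducible over $\mathbb R$ and is not affine;*

*(iii) Condition 2.2 holds.*

**Proof** Theorem 2.3 shows that (iii) implies (i).

If $Y$ is affine, then $\mathcal L_0$ consists of constant fields, which do not move the tangent direction. If all the $DY(x)$ preserve a proper subspace $E\ne0$, then by (2.2) so do the Jacobians of all fields in $\mathcal L$. Their lifts are then tangent to $\mathbb R^d\times\mathbb P(E)$. In both cases (i) fails, so (i) implies (ii).

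Assume (ii). If $Y$ is quadratic, then $\langle Q(x),x\rangle$ is odd and, by (5.1), non-positive. So it vanishes, and Condition 2.2(ii) holds.

Suppose that $Y$ is reducible over $\mathbb C$. The commutant of the $DY(x)$ is then a real division algebra larger than $\mathbb R$, so it contains a complex structure. With respect to this structure $Y$ is entire. Write $Y=\sum_kY_k$, with $Y_k$ homogeneous of degree $k$. Also write $\langle u,v\rangle=\operatorname{Re}h(u,v)+\operatorname{Re}g(u,v)$, with $h$ Hermitian and positive definite and $g$ complex bilinear. For fixed $v$ and $x=re^{it}v$,

$$\langle Y(x),x\rangle=\operatorname{Re}\sum_{k\ge0}r^{k+1}\Big\{h(Y_k(v),v)e^{i(k-1)t}+g(Y_k(v),v)e^{i(k+1)t}\Big\}.$$

As a function of $t$, $\alpha-\langle Y(x),x\rangle$ is non-negative and has mean $O(1+r^2)$. So all its Fourier coefficients are $O(1+r^2)$. For $k\ge2$, the coefficient of $e^{i(k-1)t}$ is $-\frac12r^{k+1}h(Y_k(v),v)+O(r^{k-1})$ as $r\to\infty$. Hence $h(Y_k(v),v)\equiv0$, and differentiation in $\bar v$ gives $Y_k=0$. Thus $Y$ is affine, a contradiction. □

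**Example** Consider the Lorenz equations, with positive parameters and the degenerate noise of [19]:

$$dx=\sigma(y-x)dt+dW_1,\quad dy=(rx-y-xz)dt+dW_2,\quad dz=(xy-bz)dt .$$

Inequality (5.1) holds after $z$ is shifted by $r+\sigma$. Assumption 2.1 holds because $\partial_x\partial_yY=e_3$.

The matrices $\partial_zDY$ and $\partial_yDY$ send $v$ to $-v_1e_2$ and $v_1e_3$. So a proper invariant subspace lies in the plane $v_1=0$. The matrix $\partial_xDY$ rotates this plane through a right angle, and $DY$ does not preserve the plane. Hence $Y$ is irreducible. Geometric ergodicity is proved in [19, Section 4]. Therefore the three exponents are distinct and the projective process is geometrically ergodic. □

Next we consider equations of fluid type,

$$du=\big(B(u,u)-\nu Au\big)dt+\Sigma dW. \tag{5.2}$$

Here $B$ is symmetric and bilinear, $\langle B(u,u),u\rangle\equiv0$, $\operatorname{div}B(u,u)\equiv0$, and $\langle Au,u\rangle>0$ for $u\ne0$. We say that the noise *generates* if $\mathbb R^d$ is the only subspace which contains the columns of $\Sigma$ and is closed under $B$.

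For constant fields $v,w$ we have $[v,[w,Y]]=2B(v,w)$, so generating noise implies Assumption 2.1. The monotone case of [19, Theorem 4.4] then gives Assumption 2.5.

**Theorem 5.2** *Suppose that the noise in (5.2) generates, and that $\dot u=B(u,u)$ has no non-zero linear first integral. There are $c,\delta>0$ such that $\lambda_1\ge c\,\nu^{1-\delta}$ for all sufficiently small $\nu>0$.*

**Proof** The process $x(t)=\nu^{1/2}u(\nu^{1/2}t)$ solves (3.1) with $\epsilon=\nu^{3/2}$, $\zeta=1$ and $R_\epsilon(x)=-Ax$. Its generator satisfies $\mathcal A|x|^{2l}\le\epsilon(C_l-c_l|x|^{2l})$ for each integer $l\ge1$, which gives uniform moments. So Assumption 3.1 holds with $S(x)=x$. Theorem 3.2 gives $\nu^{1/2}\lambda_1\ge c\,\nu^{3(1-\delta')/2}$. □

**Remark** The hypothesis on first integrals cannot be dropped. Take $B(u,u)=(0,-u_1u_3,u_1u_2)$ and $A=\Sigma=I$. Then $e^{\nu t}J(t)$ is block triangular with orthogonal diagonal blocks, so every exponent equals $-\nu$. This $B$ is the Lorenz nonlinearity, and we do not determine the sign of $\lambda_1$ for the Lorenz equations. □

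We apply these results to the Navier–Stokes equations on $\mathbb R^D/2\pi\mathbb Z^D$. Let $\mathcal Z_N=\{k\in\mathbb Z^D:0<|k|_\infty\le N\}$. The phase space consists of the real divergence-free fields with wave vectors in $\mathcal Z_N$, with the $L^2$ inner product. We take $A=-\Delta$, and $B(u,u)$ is the orthogonal projection of $-u\cdot\nabla u$ onto the phase space.

Energy is conserved by $B$. So is volume, because multiplication by a Fourier mode shifts wave vectors and therefore has zero trace.

**Theorem 5.3** *Let $D\in\{2,3\}$ and $N\ge2$, and suppose that the noise generates. This holds if the range of $\Sigma$ contains all modes with $|k|=1$ and all modes belonging to one further pair $\pm k_0\in\mathcal Z_N$. Then the conclusions of Theorems 2.3 and 2.6 hold for every $\nu>0$. There are $c,\delta>0$, depending on $D$, $N$ and $\Sigma$, such that $\lambda_1\ge c\,\nu^{1-\delta}$ for all sufficiently small $\nu$.*

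**Proof** The complexified phase space is the direct sum of the spaces $U_k=\{v\in\mathbb C^D:v\cdot k=0\}$, $k\in\mathcal Z_N$. For $v\in U_j$, $w\in U_k$ and $j+k\in\mathcal Z_N$,

$$2B(v,w)=-iP_{j+k}\big[(v\cdot k)w+(w\cdot j)v\big]\in U_{j+k},$$

where $P_{j+k}$ projects along $j+k$. The product is zero if $j+k\notin\mathcal Z_N$.

STEP 1: *one interaction.* Suppose that $|j|\ne|k|$ and $w\cdot j\ne0$. We claim that $v\mapsto B(v,w)$ maps $U_j$ onto $U_{j+k}$. If $B(v,w)=0$, then $(v\cdot k)w+(w\cdot j)v=c(j+k)$ for some $c\in\mathbb C$. Taking the dot product with $j$ and with $k$ gives

$$c\,(j+k)\cdot j=(v\cdot k)(w\cdot j)=c\,(j+k)\cdot k .$$

Thus $c=0$, then $v\cdot k=0$, and then $v=0$. The claim follows since the dimensions agree.

STEP 2: *connectivity.* Call $k\to k+j$ a *move* if $j,k,j+k\in\mathcal Z_N$, $|j|\neq|k|$, and $j$ is not parallel to $k$. A unit step $j=\pm e_i$ within $\mathcal Z_N$ is a move when $k$ lies on no coordinate axis. It is also a move when $k$ lies on an axis, $|k|\ge2$ and $j\perp k$.

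By such steps every $k$ with $|k|>1$ can be joined, in both directions, to a corner of the cube. The corners are joined to each other along the edges. If $|k|=1$, choose $e_i\perp k$. Then $k+e_i\to k$ and $k\to2k+e_i$ are moves. Hence any wave vector can be reached from any other.

Only unit steps are needed to reach every wave vector from $k_0$. With Step 1, this proves the assertion about the noise.

STEP 3: *irreducibility.* Let $E\neq0$ be a complex subspace invariant under all the $DY(u)$. Then $B(v,E)\subset E$ for all $v$. Choose $\xi\in\mathbb R^D$ with rationally independent entries, and let $T_t$ act on $U_k$ as multiplication by $e^{t\xi\cdot k}$. Each $T_t$ preserves the product $B$.

The Plücker coordinates of $T_tE$ are finite sums of real exponentials in $t$, so $T_tE$ converges as $t\to\infty$. The limit $E'$ has the dimension of $E$, satisfies $B(v,E')\subset E'$, and is invariant under $T_t$. Since the numbers $\xi\cdot k$ are distinct, $E'$ contains a non-zero vector $w$ in some $U_k$.

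There is a move from $k$ with $w\cdot j\ne0$. To find it, choose $i$ with $w_i\ne0$, and note that $e_i$ is not parallel to $k$. Take $j=\pm e_i$ if $|k|>1$, and $j=k+e_i$ if $|k|=1$. By Step 1, $E'\supset U_{k+j}$. Steps 1 and 2 then show that $E'$ contains every $U_k$. So $E$ is the whole space, and Condition 2.2 holds.

Finally, the span of the values of $B$ is non-zero and is preserved by each $B(v,\cdot)$. The argument just given shows that it is the whole space. Hence there is no linear first integral, and Theorem 5.2 applies. □

## 6 Gradient Systems

We now take $Y=-\nabla F$ in (2.1).

**Theorem 6.1** *Let $F$ be bounded below, indecomposable and non-quadratic, and let Assumption 2.1 hold. Then the conclusions of Theorem 2.3 hold. Under Assumption 2.5, so do those of Theorem 2.6.*

**Proof** Lemma 4.2 gives Condition 2.2(i). Condition 2.2(ii) holds because a cubic polynomial is not bounded below. □

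**Example** Let $d=2$ and $\kappa>0$, and consider two coupled double wells with noise on the first only:

$$F(u,v)=\tfrac14(1-u^2)^2+\tfrac14(1-v^2)^2+\tfrac\kappa2(u-v)^2,\qquad\Sigma=(1,0)^T .$$

The ideal $\mathcal L_0$ contains $(1,0)$, $\partial_uY=(1-\kappa-3u^2,\kappa)$ and $\partial_u^2Y=(-6u,0)$. The bracket of the last two yields $(u^2,0)$, and hence $(0,1)\in\mathcal L_0$.

Inequality (5.1) holds. Any point can be steered to any other in any positive time: prescribe $v(t)$, solve the second equation for $u(t)$, and solve the first for the control. So [19, Theorem 2.5] gives Assumption 2.5. The Hessians have no common eigenvector, so $F$ is indecomposable. Thus $\lambda_1>\lambda_2$ and the projective process is geometrically ergodic. □

## 7 Time Discretization

We consider methods for (2.1) of the form

$$X_{n+1}=\Phi(X_n)+\Sigma\Delta W_n, \tag{7.1}$$

where $\Phi$ depends on $\Delta t$ and the $\Delta W_n$ are Brownian increments. In this section $X_n$ denotes the numerical solution, and constants are independent of $\Delta t$.

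**Condition 7.1** *For some $l\ge0$ and all sufficiently small $\Delta t$:*

*(i) $\Phi$ is $C^1$, and $(\Phi-\mathrm{id})/\Delta t\to Y$ in $C^1$ on compact sets as $\Delta t\to0$;*

*(ii) $D\Phi(x)$ is invertible, and $\log|D\Phi(x)^{\pm1}|\le C\Delta t(1+|x|^l)$;*

*(iii) $\pi^{\Delta t}$ is an ergodic invariant measure of (7.1), and $\pi^{\Delta t}(|x|^{l+1})\le C$.*

Let $\lambda_1^{\Delta t}\ge\dots\ge\lambda_d^{\Delta t}$ be the Lyapunov exponents, per unit time, of $J_n=D\Phi(X_{n-1})\cdots D\Phi(X_0)$ with respect to $\pi^{\Delta t}$.

**Theorem 7.2** *Let Assumptions 2.1 and 2.5 and Conditions 2.2 and 7.1 hold. Then $\lambda_i^{\Delta t}\to\lambda_i$ as $\Delta t\to0$, for $i=1,\dots,d$.*

**Proof** We follow the continuity argument of Furstenberg and Kifer [12]. Fix $k$. For a $k$-plane $E$, with orthogonal projection $P_E$, set

$$\psi^{\Delta t}(x,E)=\Delta t^{-1}\log\det(D\Phi(x)|E),\qquad \psi(x,E)=\operatorname{tr}(P_EDY(x)).$$

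Then $|\psi^{\Delta t}|\le C(1+|x|^l)$, and $\psi^{\Delta t}\to\psi$ uniformly on compact sets.

Start the chain $(X_n,J_nE)$ with $X_0$ distributed as $\pi^{\Delta t}$, and with $E$ uniform and independent. By the singular value decomposition, the average over $E$ of $\log\det(J_n|E)$ differs by at most a constant from the logarithm of the product of the $k$ largest singular values of $J_n$. Hence any limit point $\mu^{\Delta t}$ of the time-averaged laws is an invariant measure, with marginal $\pi^{\Delta t}$, such that

$$\mu^{\Delta t}(\psi^{\Delta t})=\lambda_1^{\Delta t}+\dots+\lambda_k^{\Delta t}.$$

By (iii) these measures are tight. Let $\mu$ be their limit along a sequence $\Delta t\to0$. By (i) and Gronwall's lemma, applied in a ball which contains the exact path, $(X_n,J_n)$ converges pathwise to $(x(t),J(t))$ when $n\Delta t\to t$ and $X_0\to x(0)$. So $\mu$ is invariant for $(x(t),J(t)E)$. Uniform integrability gives $\mu^{\Delta t}(\psi^{\Delta t})\to\mu(\psi)$.

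Now $\log\det(J(t)|E)$ is the time integral of $\psi$ along this process. The ergodic theorem and Theorem 2.6(ii) give $\mu(\psi)=\lambda_1+\dots+\lambda_k$. This holds for every limit $\mu$ and every $k$, which proves the result. □

The split-step backward Euler method of [19] defines $\Phi$ by

$$\Phi(x)=x+\Delta t\,Y(\Phi(x)). \tag{7.2}$$

For quadratic $Y$ this equation may have several solutions. In that case we multiply the quadratic part of $Y$ by $\chi(\Delta t|x|^2)$, where $\chi\in C_c^\infty(\mathbb R)$ equals one near zero, and call the result the *truncated* method.

**Corollary 7.3** *For small $\Delta t$ the method (7.1)–(7.2) is well defined, has an ergodic invariant measure, and satisfies Condition 7.1 with any such measure, in each of these cases:*

*(a) the Langevin equation, where $F\ge0$ is smooth and satisfies (4.2), and $D^2F$ is bounded below and grows at most polynomially;*

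*(b) $Y$ is smooth and satisfies (5.1), $\langle DY(x)v,v\rangle\le C|v|^2$, and $DY$ grows at most polynomially;*

*(c) $Y$ is quadratic and satisfies (5.1), and the truncated method is used.*

*In particular, for the systems of Theorem 5.3 with $\nu$ small and fixed, the truncated method has distinct exponents and a positive top exponent for all sufficiently small $\Delta t$.*

**Proof** In case (c) the cut-off leaves $\langle Y(x),x\rangle$ unchanged, and the modified field, still written $Y$, satisfies $|DY|\le C\min\{1+|x|,\Delta t^{-1/2}\}$. So in cases (b) and (c) the map $\mathrm{id}-\Delta tY$ is strongly monotone, and $\Phi$ is a diffeomorphism with $|D\Phi|\le2$. Taking the inner product of (7.2) with $\Phi(x)$ gives

$$U(\Phi(x))\le(1-c\Delta t)U(x)+C\Delta t \tag{7.3}$$

with $U=1+|x|^2$.

In case (a), solvability and (7.3) follow from [19, Lemma 8.1], with $U$ the modified energy used there. This $U$ is quadratic in $p$, and lies between $c(1+|x|^2)$ and a polynomial. Inverting $I-\Delta tDY$ reduces to inverting $(1+\gamma\Delta t)I+\Delta t^2D^2F\ge\frac12I$, so $D\Phi$ grows at most polynomially.

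In all cases (7.3) shows that $\Phi$ grows at most polynomially. Parts (i) and (ii) of Condition 7.1 now follow from (7.2) and

$$D\Phi=I+\Delta t\,DY(\Phi)D\Phi,\qquad (D\Phi)^{-1}=I-\Delta t\,DY(\Phi).$$

The function $U$ is quadratic along the noise directions, and $|\Sigma^T\nabla U|^2\le CU$. So $\mathbb E\,U(y+\Sigma\Delta W_n)^j\le U(y)^j+C_j\Delta t\,U(y)^{j-1}$ for each integer $j\ge1$. With (7.3) this gives

$$\mathbb E\{U(X_{n+1})^j\,|\,X_n\}\le(1-c_j\Delta t)U(X_n)^j+C_j\Delta t .$$

Hence invariant measures exist, and each of their moments is bounded uniformly in $\Delta t$. The last assertion follows from Theorems 5.3 and 7.2. □

## A Appendix: Proof of Theorem 2.6

We apply the splitting construction of [22], also used in [19], to the solution and its Jacobian together. This reduces part (i) to the following result of Guivarc'h and Raugi [15]; see also [8, 13].

**Theorem A.1** *Let $G$ be $SL(d,\mathbb R)$ or the real symplectic group in dimension $d$. Let $M_1,M_2,\dots$ be i.i.d. in $G$, with $\mathbb E\log|M_1|<\infty$. If the support of their law has non-empty interior in $G$, then the $d$ Lyapunov exponents of $M_n\cdots M_1$ are distinct.*

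For part (ii) we need a transversality lemma.

**Lemma A.2** *Let $E,E'\subset\mathbb R^d$ have complementary dimensions. Then $gE\cap E'=\{0\}$ for Haar-almost every $g\in G$.*

**Proof** The exceptional set is the zero set of an analytic function on the connected group $G$. It therefore suffices to find one $g$ outside it.

The irreducible $d$-dimensional representation of $SL(2,\mathbb R)$ preserves a symplectic form when $d$ is even. So in both cases $G$ contains a conjugate of its image. In a suitable basis $e_1,\dots,e_d$, the two standard unipotent subgroups $u_t^+$ and $u_t^-$ are upper and lower triangular, each with a single Jordan block.

Let $k=\dim E$. The Plücker coordinates of $u_t^+E$ are polynomial in $t$, so $u^+_tE$ converges to a subspace invariant under $u^+$. The only such $k$-plane is $\operatorname{span}(e_1,\dots,e_k)$. Likewise $u_t^-E'\to\operatorname{span}(e_{k+1},\dots,e_d)$. Take $g=(u_t^-)^{-1}u_t^+$ with $t$ large. □

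**Proof (Theorem 2.6)** *(i)* By Theorem 2.3, $(x(1),\hat J(1))$ has a density $p(x;y,g)$ which is jointly continuous. Choose $x^*$ in the support of $\pi$, and $(y^*,g^*)$ with $p(x^*;y^*,g^*)>0$. There are then a ball $\mathcal B$ about $x^*$ and an $\eta>0$ such that

$$\mathbb P^x\big(x(1)\in dy,\ \hat J(1)\in dg\big)\ge\eta\,m_1(dy)\,m_2(dg),\qquad x\in\mathcal B .$$

Here $m_1$ and $m_2$ are normalized Lebesgue and Haar measure on neighbourhoods of $y^*$ and $g^*$.

Let $g_n$ be the normalized Jacobian over $[n-1,n]$, and start $x$ from $\pi$. Whenever $x(n-1)\in\mathcal B$, draw $(x(n),g_n)$ from $m_1\otimes m_2$ with probability $\eta$, and from the residual law otherwise. Let $\tau_1<\tau_2<\cdots$ be the times $n$ at which the first alternative is used.

The point $x(\tau_j)$ is independent of $g_{\tau_j}$ and of everything earlier. So the cycles between these times are i.i.d., and so are the matrices

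$$M_j=g_{\tau_{j+1}}\cdots g_{\tau_j+1}.$$

The leftmost factor has law $m_2$ and is independent of the others. Hence the support of the law of $M_j$ has non-empty interior.

By the ergodic theorem, $\tau_j/j\to T=1/(\eta\pi(\mathcal B))<\infty$. Also $0\le\log|g_n|\le2\int_{n-1}^n|DY(x(t))|dt$, so the averages of $\log|g_n|$ stay bounded almost surely. The strong law for non-negative i.i.d. variables then forces $\mathbb E\log|M_1|<\infty$. The exponents of the products of the $M_j$ are $T(\lambda_i-d^{-1}\sum_k\lambda_k)$. They are distinct by Theorem A.1.

*(ii)* By the multiplicative ergodic theorem and (i), the following holds for $\pi$-almost every starting point. Almost surely there is a subspace $E'$ of codimension $k$ such that volume grows at rate $\lambda_1+\dots+\lambda_k$ on every $k$-plane transverse to $E'$.

Apply this to the solution restarted at time $t$. Given $x(t)$, the space $E'$ depends only on later noise, and $\hat J(t)$ has a density on $G$. By Lemma A.2, $J(t)E$ is almost surely transverse to $E'$. So the probability that (ii) fails is at most the total variation distance between the law of $x(t)$ and $\pi$. Let $t\to\infty$.

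*(iii)* An invariant measure $\hat\pi$ exists because $\mathbb{RP}^{d-1}$ is compact. By (ii) with $k=1,2$, the angle between the lines $[J(t)v]$ and $[J(t)w]$ decays almost surely at rate $\lambda_1-\lambda_2>0$, for any fixed independent $v,w$.

Two copies of $x$, started anywhere, can be coupled to agree at a large time with probability close to one. Drive them by the same noise afterwards. Their tangent directions then approach each other. It follows that the transition probabilities $P_t(z,\cdot)$ of the projective process converge weakly to $\hat\pi$ for every $z$.

Since the transition density is continuous, $z\mapsto P_1(z,\cdot)$ is continuous in total variation. The convergence therefore holds in total variation, uniformly for $z$ in compact sets.

Choose open sets $O,O'$, with $\hat\pi(O)>0$ and $O'\neq\emptyset$, such that the density of $P_1$ is bounded away from zero on $O\times O'$. On any compact set, $P_t(z,O)\ge\frac12\hat\pi(O)$ for all large $t$. This gives a minorization condition on that set for $P_{t+1}$. The function $V$ is a Lyapunov function for the projective process. Harris's theorem ([20, Chapter 16]; compare [19, Theorem 2.5]) now gives the estimate for the sampled chain. It extends to all times because $\mathbb EV(x(t))\le C''V(x(0))$. □
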